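\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\HK}{\operatorname{HK}}
\newcommand{\SHK}{\operatorname{SHK}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cone}{\mathfrak{C}}
\newcommand{\lift}{\mathcal{L}}
\newcommand{\Div}{\operatorname{Div}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Exp}{\mathbf{exp}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title[Totally Geodesic Families in Hellinger-Kantorovich Space]{On the Flatness of Finite-Dimensional Totally Geodesic Families of Smooth Densities in Euclidean Hellinger-Kantorovich Space}
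\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Many exact computations in Wasserstein geometry rest on the Gaussian family, a curved finite-dimensional manifold that contains the geodesics between its members. We ask which families play this role for the Hellinger-Kantorovich (HK) distance on $\R^d$. We consider all families of smooth, finite-mass densities that depend smoothly on finitely many parameters, and we prove that every totally geodesic one is flat. For positive densities we obtain a complete local classification. If the family is positive and real-analytic, then it has at most two parameters, and locally it is contained in the set of scalar multiples of a single geodesic. We also show that, locally on every smooth totally geodesic family, the characteristic lift to the cone-Wasserstein space preserves all distances, and vectors tangent to the family are parallel transported particle by particle. The proof combines the monodromy of the angle swept by a cone geodesic with a Christoffel--Darboux identity that produces a conserved quantity. The conclusion fails on the unit sphere, whose HK space contains the curved Bures-Wasserstein manifold isometrically.
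\end{abstract}

\maketitle

\section{Introduction}

A geometry on a space of measures is much easier to use when it has a parametric family on which it can be computed exactly. For the Wasserstein distance the Gaussians form such a family. They are closed under geodesics, and they inherit the curved Bures-Wasserstein metric \citep{mccann,takatsu}. This structure underlies methods for variational inference \citep{lambert}, and it reduces Wasserstein parallel transport between Gaussians to a matrix equation \citep{saidiW}. When total mass varies, the natural replacement for the Wasserstein distance is the Hellinger-Kantorovich distance, also called the Wasserstein--Fisher--Rao distance \citep{kmv,lms16,lms18,chizat}. One would like to know what replaces the Gaussians.

The differential geometry of the HK space is usually approached through the metric cone over the base space. \citet{gv} described the resulting formal Riemannian submersion. \citet{sturm} computed the sectional curvature, which over $\R^d$ is the sum of a nonpositive and a nonnegative term. \citet{saidi} lifted each sufficiently regular HK geodesic to a Wasserstein geodesic on the cone, together with an isometric embedding of tangent spaces, and used the lift to approximate parallel transport by repeated projections. Their work is our starting point. It treats one geodesic at a time, and it leaves open whether some curved parametric model would allow these computations to be done exactly.

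Gaussians do retain some of their properties in unbalanced transport. Scaled Gaussians are invariant under the HK gradient flow of the entropy relative to a Gaussian \citep{lmtz}. They admit closed formulas for an entropic unbalanced problem with quadratic cost \citep{janati}, and they are totally geodesic for a simpler metric in which mass is rescaled uniformly in space \citep{khesin}. None of these results concerns closure under HK geodesics. Generic Riemannian manifolds of dimension at least four have no nontrivial totally geodesic submanifolds \citep{murphy}, but this gives no information about a specific space, as the Wasserstein case shows. We know of no earlier classification for HK, even over the real line.

In this paper we settle the question for smooth families of densities on $\R^d$, for every $d\geq1$ and any finite number of parameters. We assume finite mass, but no moment, tail or symmetry condition, and the densities may have compact support. We obtain three results.
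\begin{enumerate}
\item Every such family that is totally geodesic is flat. Locally on it, the lift of \citet{saidi} preserves the distance between any two members, and the parallel transport of vectors tangent to the family needs no projection (Theorem~\ref{thm:main}).
\item For positive densities, these families are locally exactly the exponential images of spaces of smooth potentials, bounded with two derivatives, that are affine functions of one another near every noncritical point (Theorems~\ref{thm:main} and~\ref{thm:converse}).
\item A positive real-analytic totally geodesic family has at most two parameters. For probability densities with the spherical HK distance it has at most one (Corollaries~\ref{cor:analytic} and~\ref{cor:spherical}).
\end{enumerate}
Flatness does not follow from the geodesic equations alone, since on the line they admit a curved family of periodic solutions. Our proof uses finiteness of mass together with the explicit form of cone geodesics.

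Section~\ref{sec:setup} fixes notation and derives the equations of a totally geodesic family from a metric definition. Section~\ref{sec:main} states the classification and the propositions that lead to it. Section~\ref{sec:examples} gives curved examples outside our hypotheses. The longer proofs are collected in Appendix~\ref{sec:proofs}.

\section{Setup and Background}\label{sec:setup}

\subsection{The Cone and the Hellinger-Kantorovich Distance}
Let $\cone$ be the cone over $\R^d$. Its points are $z=(x,r)$ with $r\geq 0$, all points with $r=0$ being identified with the apex. The metric tensor is $dr^2+r^2|dx|^2$, and the distance is
\[
d_\cone(z,z')^2=r^2+r'^2-2rr'\cos\bigl(\min\{|x-x'|,\pi\}\bigr).
\]
Away from the apex, the cone over a straight line is a flat, totally geodesic surface, and every geodesic lies in such a surface. A measure $\lambda$ on $\cone$ projects to the measure $\mathfrak P\lambda$ on $\R^d$ defined by $\int u\,d\mathfrak P\lambda=\int r^2u(x)\,d\lambda$. We write $W_\cone$ for the quadratic Wasserstein distance between measures of equal mass on $\cone$.

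\begin{thm}[Cone and dual formulations, \citet{lms18}]\label{thm:lms}
For finite nonnegative measures $\mu_0,\mu_1$ on $\R^d$,
\begin{align}
\HK(\mu_0,\mu_1)^2&=\min\bigl\{W_\cone(\lambda_0,\lambda_1)^2:\ \mathfrak P\lambda_i=\mu_i\bigr\}\label{eq:primal}\\
&=\sup\Bigl\{\int u_1\,d\mu_1-\int u_0\,d\mu_0\Bigr\},\label{eq:dual}
\end{align}
where the supremum runs over bounded continuous $u_0,u_1$ such that $r_1^2u_1(x_1)-r_0^2u_0(x_0)\leq d_\cone(z_0,z_1)^2$ for all $z_0,z_1\in\cone$.
\end{thm}

\subsection{Fields and Potentials}
A \textit{field} is a map $Y=(Y^r,Y^x)$ from an open subset of $\R^d$ to $\R\times\R^d$. We identify it with the dilation-invariant vector field $Y^r\,r\partial_r+Y^x\cdot\partial_x$ on the cone, whose length at $(x,r)$ is $r|Y(x)|$. For a function $f$, the cone gradient and Hessian of $r^2f/2$ are
\[
\lift f=\Bigl(f,\tfrac12\nabla f\Bigr),\qquad
H_f=\begin{pmatrix} f&\frac12\nabla f^\top\\[2pt] \frac12\nabla f& fI+\frac12\nabla^2f\end{pmatrix}.
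\]
Thus $\lift f$ is the tangent lift of \citet{saidi} applied to the potential $f/2$. For $\mu=\rho\,dx$ we set
\[
\Div Y=\dv(\rho Y^x)-2\rho Y^r,\qquad
\langle Y,\widetilde Y\rangle_\mu=\int Y\cdot\widetilde Y\,d\mu,\qquad
\|f\|_\mu^2=\langle\lift f,\lift f\rangle_\mu .
\]
Moving a lift of $\mu$ along $Y$ changes $\rho$ at the rate $-\Div Y$. We call $Y$ \textit{vertical} if $\Div Y=0$.

\medskip
\noindent\textbf{The Exponential Map.} For $f>-1$ write $1+f+\frac i2|\nabla f|=R_fe^{i\omega}$ with $R_f>0$ and $0\leq\omega<\pi/2$. The cone geodesic from $(x,1)$ with velocity $\lift f$ reaches $(T_f(x),R_f(x))$ at time one, where $T_f(x)=x+\omega\nabla f/|\nabla f|$, and $T_f(x)=x$ at critical points. We put
\[
\lambda_f=(T_f,R_f)_\#\mu,\qquad \Exp_\mu(f)=\mathfrak P\lambda_f=(T_f)_\#(R_f^2\mu).
\]
This is the HK exponential map \citep{cai}, and $\lambda_f$ is the characteristic lift of \citet{saidi}.

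\subsection{Totally Geodesic Models}

\begin{defn}[Totally geodesic model]\label{def:model}
A totally geodesic model of dimension $n$ on $\R^d$ consists of a smooth $n$-dimensional Riemannian manifold $(\Theta,G)$ without boundary and a nonnegative function $\rho\in C^\infty(\Theta\times\R^d)$ with the following properties. Each $\mu_\theta=\rho_\theta\,dx$ has finite nonzero mass, and each point of $\Theta$ has a neighborhood on which
\[
\HK(\mu_\theta,\mu_{\theta'})=d_G(\theta,\theta').
\]
\end{defn}

Equivalently, short geodesics of $\Theta$ are mapped to HK geodesics of the same speed. We do not require $\Theta$ to be complete. Write $\Omega=\{(\theta,x):\rho_\theta(x)>0\}$ and let $\Omega_\theta$ be its slices. The next result turns the definition into differential equations. Its first step is a special case of the interior regularity of HK geodesics due to \citet{lms23}; we include a proof in Section~\ref{pf:potentials}.

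\begin{prop}[Potentials of a model]\label{prop:potentials}
For every totally geodesic model there are linear forms $v\mapsto\alpha_\theta(v)(x)$ on $T_\theta\Theta$, smooth in $(\theta,x)\in\Omega$, such that $f=\alpha_\theta(v)$ satisfies $\|f\|_{\mu_\theta}=|v|_G$ and
\begin{equation}\label{eq:system}
\partial_v\rho+\Div\lift f=0,\qquad (\nabla^G_v\alpha)(v)+f^2+\tfrac14|\nabla f|^2=0 .
\end{equation}
Moreover $|f|+|\nabla f|+|\nabla^2f|\leq C|v|_G$ on $\Omega_\theta$, with $C$ locally bounded in $\theta$.
\end{prop}

Here $\nabla^G$ is the Levi-Civita connection of $\Theta$, applied with $x$ fixed. From now on we identify $T_\theta\Theta$ isometrically with the function space $V_\theta=\alpha_\theta(T_\theta\Theta)$.

\medskip
\noindent\textbf{Particle Paths.} A \textit{particle path} over a smooth curve $\theta(t)$ is a solution of $\dot z=\lift f_t(z)$, where $f_t=\alpha(\dot\theta(t))$. Along it $\frac d{dt}\log\rho=2f_t-\frac12\Delta f_t$ is bounded on compact time intervals, so the path stays over $\Omega$. Particle paths therefore define diffeomorphisms between the cones over the sets $\Omega_{\theta(t)}$. These commute with dilations, and by the first equation of \eqref{eq:system} they carry lifts of $\mu_{\theta(0)}$ to lifts of $\mu_{\theta(t)}$.

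For $f,g\in V_\theta$ define the field
\begin{equation}\label{eq:B}
B_fg=\lift\bigl((\nabla^G_g\alpha)(f)\bigr)+H_f\lift g .
\end{equation}
If $f$ is extended to be $G$-parallel along a curve with velocity $g$, then $B_fg$ is the cone covariant derivative of $\lift f$ along the particle paths. Since $H_f\lift f=\lift(f^2+\frac14|\nabla f|^2)$, the second equation of \eqref{eq:system} gives $B_ff=0$. Hence $B$ is bilinear and antisymmetric, and particle paths over geodesics are cone geodesics. For a vector field $v$ on $\Theta$, let $\widehat v=v+\lift\alpha(v)$ be the vector field in the variables $(\theta,z)$ that generates its particle paths. Both connections are torsion free, so
\begin{equation}\label{eq:bracket}
[\widehat w,\widehat v]=\widehat{[w,v]}+2B_vw .
\end{equation}
Thus $B$ plays the role of the integrability tensor of \citet{oneill}.

\section{Classification of Totally Geodesic Models}\label{sec:main}

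The simplest models are obtained by multiplying the measures of one geodesic by constants. They are planar sectors, with tangent spaces $\spn\{1,f\}$. The following definition describes the spaces that look like this locally in $x$.

\begin{defn}[Sectorial space]
A finite-dimensional space $V$ of smooth functions on an open subset of $\R^d$ is sectorial if, whenever $f,g\in V$ and $\nabla f(x)\neq0$, there are constants $a,b$ such that $g=a+bf$ near $x$.
\end{defn}

\begin{thm}[Flatness and structure]\label{thm:main}
Let $(\Theta,G,\rho)$ be a totally geodesic model on $\R^d$, where $d\geq1$. Fix $\theta\in\Theta$ and put $\mu=\mu_\theta$.
\begin{enumerate}
\item The metric $G$ is flat, and $V_\theta$ is sectorial.
\item The members of the model near $\theta$ are the measures $\Exp_\mu(f)$ with $f$ near $0$ in $V_\theta$. For all sufficiently small $f,g\in V_\theta$,
\begin{equation}\label{eq:isometry}
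\HK\bigl(\Exp_\mu(f),\Exp_\mu(g)\bigr)=W_\cone(\lambda_f,\lambda_g)=\|f-g\|_\mu .
\end{equation}
\item $B\equiv0$. Consequently, along any smooth curve in $\Theta$, the lift of a parallel vector field tangent to the model is parallel on the cone along every particle path.
\end{enumerate}
\end{thm}

\begin{thm}[Converse]\label{thm:converse}
Let $\mu$ be a finite measure on $\R^d$ with a smooth positive density. Let $V\subset C^\infty(\R^d)$ be a sectorial space whose elements are bounded together with their first two derivatives. Then $f\mapsto\Exp_\mu(f)$, on a small ball about $0$ in the Euclidean space $(V,\|\cdot\|_\mu)$, is a totally geodesic model.
\end{thm}

The proofs are in Sections~\ref{pf:main} and~\ref{pf:converse}. Together the theorems classify the models with positive densities locally. Such models exist in every dimension, because bump functions with disjoint supports span a sectorial space. Analyticity rules out this construction.

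\begin{corollary}[Analytic models]\label{cor:analytic}
Consider a totally geodesic model of dimension $n$ on $\R^d$. Suppose that for some $\theta$ the set $\Omega_\theta$ is connected, and that $\rho_\theta$ and all $\partial_v\rho$, $v\in T_\theta\Theta$, are real-analytic on it. Then $n\leq2$. If $n=2$, then near $\theta$ the model consists of the measures $c\,\mu_t$ for a single geodesic $(\mu_t)$ and constants $c$ near $1$.
\end{corollary}

\begin{proof}
The first equation of \eqref{eq:system} is elliptic in $f$ with analytic data, so the elements of $V_\theta$ are analytic. If they are all constant, then $n\leq1$. Otherwise choose a nonconstant $f\in V_\theta$. Sectoriality and analytic continuation give $V_\theta\subset\spn\{1,f\}$. Finally, $\Exp_\mu(a+bf)=(1+a)^2\,\Exp_\mu\bigl(bf/(1+a)\bigr)$.
\end{proof}

For example, no smooth subfamily of the finite Gaussian mixtures with three or more independent parameters is totally geodesic. On probability measures one often uses the spherical distance $\SHK=\arccos(1-\HK^2/2)$.

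\begin{corollary}[Probability models]\label{cor:spherical}
Suppose that a family of probability densities satisfies Definition~\ref{def:model} with $\SHK$ in place of $\HK$. Then all sectional curvatures of $G$ equal $1$. Under the connectedness and analyticity hypotheses of Corollary~\ref{cor:analytic}, we have $n\leq1$.
\end{corollary}

\begin{proof}
\citet{laschos} proved that $\HK(c^2\mu,c'^2\mu')^2=c^2+c'^2-2cc'\cos\SHK(\mu,\mu')$ for probability measures $\mu,\mu'$ and $c,c'>0$. So the densities $c^2\rho_\theta$ form a totally geodesic model of dimension $n+1$ with metric $dc^2+c^2G$. This metric is flat only if all sectional curvatures of $G$ equal $1$. Now apply Theorem~\ref{thm:main} and Corollary~\ref{cor:analytic}.
\end{proof}

The remainder of this section describes the route to Theorem~\ref{thm:main}. A totally geodesic model is fixed throughout.

\subsection{Reduction to Straight Lines}
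Fix $\theta$ and $f\in V_\theta$, and let $\gamma$ be the geodesic of $\Theta$ with initial velocity $f$. We use a small time $t>0$ and its inverse $s=1/t$. For $g\in V_\theta$, let $J$ be the Jacobi field along $\gamma$ with $J(0)=g$ and $J(t)=0$, and set $E_sg=J'(0)+sg$. By the Jacobi equation, the endomorphism $E_s$ of $V_\theta$ is smooth in $(\theta,f,t)$ up to $t=0$, and
\begin{equation}\label{eq:curv}
E_sg=\tfrac t3R^G(g,f)f+O(t^2),
\end{equation}
where $R^G$ is the curvature tensor of $G$. Let $P$ be the orthogonal projection of $\R\times\R^d$ onto $\{0\}\times(\nabla f)^\perp$, and put
\begin{equation}\label{eq:M}
b=\tfrac12|\nabla f|,\qquad \omega_s=\arctan\frac b{s+f},\qquad
M_s=s+H_f+\Bigl(\frac b{\omega_s}-s-f\Bigr)P .
\end{equation}
The last term is understood to be zero where $b=0$.

\begin{prop}[Variation of geodesics]\label{prop:jacobi}
For all large $s$, locally uniformly in $(\theta,f)$, and all $g\in V_\theta$, there is a smooth vertical field $\kappa_sg$ such that
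\begin{equation}\label{eq:jacobi}
M_s(\lift g+\kappa_sg)=-\lift\chi_s,\qquad \chi_s=(\nabla^G_g\alpha)(f)-sg+E_sg .
\end{equation}
\end{prop}

Since $E_sg$ has only $n$ coordinates, it is determined by the verticality of $\kappa_sg$ at $n$ points. At a generic further point $x$, the angle $\omega_s(x)$ has a logarithmic branch point in $s$ that $E_s$ cannot share. This leads to the following restriction.

\begin{prop}[Collinearity]\label{prop:collinear}
For all $\theta$ and all $f,g\in V_\theta$ we have $\nabla f\wedge\nabla g=0$ on $\Omega_\theta$.
\end{prop}

We prove these two propositions in Sections~\ref{pf:jacobi} and~\ref{pf:collinear}. In the terminology of \citet{sturm}, collinearity removes the lifted part of the curvature. The twisted part is present even when $d=1$ and requires a different argument.

\subsection{A Conserved Quantity}
Let $\mathcal V$ be the closure in $L^2(\mu_\theta;\R^{1+d})$ of the bounded smooth vertical fields on $\Omega_\theta$. Let $S_f$ be the compression to $\mathcal V$ of multiplication by $H_f$; it is bounded and self-adjoint. Let $O\subset\Omega$ be the open set of pairs $(\theta,x)$ such that $\nabla f(x)\neq0$ for some $f\in V_\theta$.

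\begin{prop}[A finite-dimensional space of vertical fields]\label{prop:finite}
The operator $B_f$ maps $V_\theta$ into $\mathcal V$. Put $W_f=\spn\{S_f^jB_fg:\ j\geq0,\ g\in V_\theta\}$.
\begin{enumerate}
\item Each field $S_f^jB_fg$ is vertical, smooth in $(\theta,f,g,x)$, and bounded in $x$ locally uniformly in $(\theta,f,g)$. It vanishes on $\Omega\setminus\overline O$.
\item The space $W_f$ is finite-dimensional. For $y\in W_f$ and large $s$,
\begin{equation}\label{eq:resolvent}
H_fy=S_fy+\lift(B_f^*y),\qquad \kappa_s=-(s+S_f)^{-1}B_f,\qquad E_s=B_f^*(s+S_f)^{-1}B_f .
\end{equation}
\item Let $\mathcal Z$ be the space of finite sums $Z=\rho_\theta\sum_au_ay_a^x$, where the $u_a$ are bounded smooth functions on $\Omega_\theta$ and $y_a\in W_{f_a}$ for some $f_a\in V_\theta$. Then $\dv$ is injective on $\mathcal Z$.
\end{enumerate}
\end{prop}

Choose orthonormal bases $(g_i)$ of $V_\theta$ and $(k_a)$ of $W_f$, and define
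\[
\nu_f(x)=\sum_i|\lift g_i(x)|^2+\sum_a|k_a(x)|^2 .
\]
Any other orthonormal basis of $\lift V_\theta\oplus W_f$ gives the same function.

\begin{prop}[Conservation and independence of direction]\label{prop:conserved}
\leavevmode
\begin{enumerate}
\item For every geodesic $\gamma$ of $\Theta$, the quantity $r^2\nu_{\dot\gamma(t)}(x)$ is constant along particle paths over $\gamma$.
\item If $f,\tilde f\in V_\theta$ both have nonzero gradient at $x$, then $\nu_f(x)=\nu_{\tilde f}(x)$.
\end{enumerate}
\end{prop}

The proofs are in Sections~\ref{pf:finite} and~\ref{pf:conserved}. Part (1) of Proposition~\ref{prop:conserved} is in the spirit of the parallel subbundles along horizontal geodesics found by \citet{wilking}. Part (2) adapts the Christoffel--Darboux formula for orthogonal polynomials \citep[see][]{simon}. Together they give, on suitable open subsets of $\Theta$, one function $r^2\nu$ that is conserved along all particle paths. By \eqref{eq:bracket} it is also preserved by $B$. The field $\nu\rho(B_fg)^x$ is then divergence free, and Proposition~\ref{prop:finite}(3) forces it to vanish.

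\section{Examples: Curved Families Outside the Hypotheses}\label{sec:examples}

\noindent\textbf{Singular Measures.} The map $(x,r)\mapsto r^2\delta_x$ is a local isometry from the cone without its apex into the HK space \citep{lms16}. For $d\geq2$ the cone is curved. So Theorem~\ref{thm:main} does not extend to arbitrary measures.

\medskip
\noindent\textbf{The Unit Sphere.} Formula \eqref{eq:primal} holds over any complete separable metric space \citep{lms18}, and the cone over $\mathbb S^{k-1}$ is $\R^k$. For a positive definite $k\times k$ matrix $\Sigma$, let $\mu_\Sigma=\mathfrak PN(0,\Sigma)$. Integrating in the radius shows that its density with respect to the uniform probability measure on the sphere is
\[
k\,(\det\Sigma)^{-1/2}\,(x^\top\Sigma^{-1}x)^{-(k+2)/2}.
\]

\begin{prop}[Bures-Wasserstein geometry on the sphere]\label{prop:sphere}
For $k\geq2$,
\[
\HK(\mu_\Sigma,\mu_{\Sigma'})^2=\tr\Sigma+\tr\Sigma'-2\tr\bigl(\Sigma^{1/2}\Sigma'\Sigma^{1/2}\bigr)^{1/2}.
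\]
\end{prop}

\begin{proof}
The right side is the squared Wasserstein distance between the two Gaussian lifts, so it is an upper bound. For the reverse inequality we use the argument of \citet{gelbrich}. Since $zz^\top$ is homogeneous of degree two, every lift of $\mu_\Sigma$ has second moment matrix $\Sigma$. The second moment matrix of a coupling of lifts is therefore positive semidefinite with diagonal blocks $\Sigma,\Sigma'$. The centered Gaussian with that covariance couples $N(0,\Sigma)$ and $N(0,\Sigma')$ at the same cost.
\end{proof}

This family is positive, analytic and curved \citep{takatsu}, and its potentials are the quadratic forms. For $k=2$ we may unroll the circle. We obtain a curved three-parameter family of periodic densities on $\R$ that solves \eqref{eq:system} with bounded potentials in $\spn\{1,\cos2x,\sin2x\}$. These densities have infinite mass.

\section{Conclusion}

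We have shown that smooth densities on $\R^d$ form no curved finite-dimensional totally geodesic family for the HK distance, and we have described the flat families locally. A positive analytic model with three or more parameters must therefore give up closure under HK geodesics. Our results do not cover nonsmooth densities, singular measures or infinite-dimensional families. The classification over curved base spaces also remains open, and Proposition~\ref{prop:sphere} shows that the answer on the unit sphere is different.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Integration by Parts}
Fix $\theta$ and write $\rho=\rho_\theta$, $\mu=\mu_\theta$. Choose smooth functions $\zeta,\eta$ with values in $[0,1]$. We take $\zeta=1$ on the unit ball and $\zeta=0$ outside the ball of radius $2$, and we take $\eta=0$ on $[0,1]$ and $\eta=1$ on $[2,\infty)$. The cutoff $c=\zeta(x/R)\,\eta(\rho/\varepsilon)$ lies in $C_c^\infty(\Omega_\theta)$, and
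\[
\rho|\nabla c|\leq \frac CR\,\rho\,\mathbf 1_{\{R\leq|x|\leq2R\}}+C|\nabla\rho|\,\mathbf 1_{\{|x|\leq2R,\ \varepsilon\leq\rho\leq2\varepsilon\}} .
\]
Call a measurable function $h\geq0$ on $\Omega_\theta$ \textit{tame} if $h\rho$ is integrable and $h|\nabla\rho|$ is integrable on bounded sets. Bounded functions are tame. For tame $h$, dominated convergence gives
\begin{equation}\label{eq:cutoff}
\lim_{R\to\infty}\limsup_{\varepsilon\to0}\int(1+|x|)\,h\rho|\nabla c|\,dx=0 .
\end{equation}

\begin{lemma}\label{lem:ibp}
\leavevmode
\begin{enumerate}
\item If $Y$ is a bounded smooth vertical field on $\Omega_\theta$ and $\chi$ is smooth with $\lift\chi$ bounded, then $\langle Y,\lift\chi\rangle_\mu=0$. In particular, if $\lift\chi$ is bounded and vertical, then $\chi=0$.
\item Let $Z:\Omega_\theta\to\R^d$ be smooth, with $|Z|\leq C\rho$, $\dv Z=0$ and $Z\wedge(Z\cdot\nabla)Z=0$. Then $Z=0$.
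\end{enumerate}
\end{lemma}

\begin{proof}
For (1), apply \eqref{eq:cutoff} to the identity
\[
0=-\int c\chi\Div Y\,dx=2\int c\,Y\cdot\lift\chi\,d\mu+\int\chi\,Y^x\cdot\nabla c\,d\mu .
\]
For (2), the matrix field $A=Z\otimes Z/|Z|$, extended by zero where $Z=0$, is locally Lipschitz on $\Omega_\theta$. Where $Z\neq0$ the hypotheses give $\dv A=0$. Almost everywhere on $\{Z=0\}$ the derivative of $A$ vanishes. Testing $\dv A=0$ against $c(x)x$ gives $\int c|Z|\,dx=-\int x^\top A\nabla c\,dx$, and \eqref{eq:cutoff} yields $\int|Z|\,dx=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:potentials}}\label{pf:potentials}
\textit{One geodesic.} Let $\gamma(t)=\exp_\theta(tv)$ for $|t|\leq1$. If $|v|_G$ is below a locally uniform threshold, then $\mu_t=\mu_{\gamma(t)}$ satisfies $\HK(\mu_t,\mu_{t'})=|t-t'||v|_G$. Given $\delta>0$, formula \eqref{eq:dual} provides bounded continuous $u_{\pm}$ with
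\[
r^2u_+(x)-r'^2u_-(x')\leq\tfrac12d_\cone(z,z')^2,\qquad \int u_+\,d\mu_1-\int u_-\,d\mu_{-1}\geq2|v|_G^2-\delta .
\]
Taking one point at the apex shows that $u_-\geq-\frac12$ and $u_+\leq\frac12$. For $|t|\leq\frac12$ define
\[
r^2\overline f_t(x)=\inf_{z'}\Bigl\{r'^2u_-(x')+\frac{d_\cone(z,z')^2}{1+t}\Bigr\},\qquad
r^2\underline f_t(x)=\sup_{z'}\Bigl\{r'^2u_+(x')-\frac{d_\cone(z,z')^2}{1-t}\Bigr\}.
\]
The triangle inequality gives $\underline f\leq\overline f$ and
\begin{equation}\label{eq:sub}
r^2\overline f_t(x)-r'^2\overline f_{t'}(x')\leq\frac{d_\cone(z,z')^2}{t-t'}\qquad(t'<t).
\end{equation}
Minimizing first over $r'$, we find
\[
\overline f_t(x)=\inf_{x'}\frac1{1+t}\Bigl(1-\frac{\cos^2(\min\{|x-x'|,\pi/2\})}{1+(1+t)u_-(x')}\Bigr).
\]
The inner denominator is at least $\frac14$. Hence $\overline f$ is an infimum of functions with universally bounded $C^{1,1}$ norm in $(t,x)$. Likewise $\underline f$ is a supremum of such functions. With $a=\int u_-\,d\mu_{-1}$, formula \eqref{eq:dual} gives
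\[
a+(1+t)|v|_G^2-\delta\leq\int\underline f_t\,d\mu_t\leq\int\overline f_t\,d\mu_t\leq a+(1+t)|v|_G^2 .
\]
Let $\delta\to0$ along a sequence for which both functions converge locally uniformly, and keep the same names for the limits. They agree on the open set $\{\rho_{\gamma(t)}(x)>0,\ |t|<\frac12\}$. Their common value $f$ is both semiconcave and semiconvex there. So $f$ is locally $C^{1,1}$, with universal bounds on $f$ and its first two derivatives. Also $\int f_t\,d\mu_t-\int f_{t'}\,d\mu_{t'}=(t-t')|v|_G^2$.

It follows that equality holds in \eqref{eq:sub} almost everywhere for an optimal cone coupling of $\mu_{t'}$ and $\mu_t$. Take $(t-t')\sup|\overline f|<1$. Then equality is impossible when exactly one of $z,z'$ is the apex. If neither is the apex, optimality in $r'$ gives
\[
r\cos\bigl(\min\{|x-x'|,\pi\}\bigr)=r'\bigl(1+(t-t')f_{t'}(x')\bigr)>0 .
\]
So $d_\cone^2$ is smooth at $(z,z')$, and optimality in $z'$ gives $z=\exp_{z'}((t-t')\lift f_{t'})$. Therefore $\mu_t=\Exp_{\mu_{t'}}((t-t')f_{t'})$ and $\|f_{t'}\|_{\mu_{t'}}=|v|_G$. By continuity, equality in \eqref{eq:sub} holds at this $z$ for every $x'\in\Omega_{\gamma(t')}$. Differentiating these identities at $t=t'$ gives
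\begin{equation}\label{eq:onegeo}
\partial_t\rho_{\gamma(t)}+\Div\lift f_t=0\quad\text{weakly},\qquad \partial_tf_t+f_t^2+\tfrac14|\nabla f_t|^2=0 .
\end{equation}

\textit{Linearity.} The first equation is elliptic, so $f_t$ is smooth in $x$. By Lemma~\ref{lem:ibp}(1) it has at most one solution with $\lift f_t$ bounded. Hence $\alpha_\theta(v)=f_0$ extends to a linear function of $v$, with the stated bounds, and $f_t=\alpha_{\gamma(t)}(\dot\gamma(t))$. Interior elliptic estimates, compactness and the same uniqueness show that all $x$-derivatives of $\alpha$ are continuous on $\Omega$.

\textit{Smoothness in $\theta$.} In coordinates write $\alpha=\sum_i\alpha_i\,d\theta^i$, and let $\Gamma^k_{ij}$ be the Christoffel symbols of $G$. The second equation of \eqref{eq:onegeo} computes the derivative of $\alpha(v)$ along the geodesic flow. Polarizing in $v$, we obtain in distributions
\[
e_{ij}:=\partial_i\alpha_j+\partial_j\alpha_i=2\sum_k\Gamma^k_{ij}\alpha_k-2\alpha_i\alpha_j-\tfrac12\nabla\alpha_i\cdot\nabla\alpha_j .
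\]
Let $\mathcal C_m$ be the algebra of functions all of whose $x$-derivatives lie in $W^{m,p}_{\mathrm{loc}}(\Omega)$ for every finite $p$. We know that $\alpha_i\in\mathcal C_0$. If all $\alpha_i\in\mathcal C_m$, then all $e_{ij}\in\mathcal C_m$. Elliptic regularity, applied to the $x$-derivatives of
\[
\Bigl(\sum_i\partial_i^2+\Delta_x\Bigr)\alpha_j=\sum_i\bigl(\partial_ie_{ij}-\tfrac12\partial_je_{ii}\bigr)+\Delta_x\alpha_j ,
\]
then gives $\alpha_j\in\mathcal C_{m+1}$. So $\alpha$ is smooth, and \eqref{eq:onegeo} becomes \eqref{eq:system}. \qed

\subsection{Proof of Proposition~\ref{prop:jacobi}}\label{pf:jacobi}
Let $\gamma^\epsilon$ be a variation of $\gamma$ through geodesics, with variation field $J$ and $\gamma^\epsilon(t)=\gamma(t)$. Put $f^\epsilon=\alpha(\dot\gamma^\epsilon(0))$. All $\epsilon$-derivatives below are taken at $\epsilon=0$. We have $\partial_\epsilon f^\epsilon=(\nabla^G_g\alpha)(f)+J'(0)=\chi_s$.

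Let $\Psi^\epsilon$ follow the particle paths over $\gamma^\epsilon$ backwards from time $t$ to time $0$, and set $U=(\partial_\epsilon\Psi^\epsilon)\circ(\Psi^0)^{-1}$. The map $\Psi^\epsilon$ carries a fixed lift of $\mu_{\gamma(t)}$ to a lift of $\mu_{\gamma^\epsilon(0)}$. Hence $\Div U=-\partial_g\rho=\Div\lift g$, and $\kappa_sg:=U-\lift g$ is vertical.

Fix $z'=(x',r')$ such that $\Psi^0(z')=(x,1)$. The particle path from $\Psi^\epsilon(z')$ to $z'$ is a short cone geodesic of duration $t$. Thus the vector field
\[
\lift f^\epsilon+\tfrac s2\grad d_\cone(\cdot,z')^2
\]
vanishes at $\Psi^\epsilon(z')$. Differentiating in $\epsilon$ gives
\[
\bigl(H_f+\tfrac s2\operatorname{Hess}d_\cone(\cdot,z')^2\bigr)U=-\lift\chi_s .
\]
The cone Hessian of $r^2/2$ is the identity, and that of $r\,u(x)$ at $r=1$ is $\operatorname{diag}(0,\nabla^2u+uI)$. Take $u=\cos|\cdot-x'|$, and use $|x-x'|=\omega_s$ and $r'e^{i\omega_s}=1+t(f+ib)$. This gives
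\[
\tfrac12\operatorname{Hess}d_\cone(\cdot,z')^2=I+r'\Bigl(\frac{\sin\omega_s}{\omega_s}-\cos\omega_s\Bigr)P=I+\Bigl(\frac{tb}{\omega_s}-1-tf\Bigr)P ,
\]
and \eqref{eq:jacobi} follows. \qed

\subsection{Proof of Proposition~\ref{prop:collinear}}\label{pf:collinear}
We may assume that $d\geq2$.

\textit{The dependence of $E_s$ on $s$.} By Lemma~\ref{lem:ibp}(1), the map $g\mapsto\Div\lift g$ is injective on $V_\theta$. So there are points $x_1,\dots,x_n\in\Omega_\theta$ for which
\begin{equation}\label{eq:points}
g\mapsto\bigl(\Div\lift g(x_i)\bigr)_{i=1}^n\quad\text{is an isomorphism }V_\theta\to\R^n .
\end{equation}
The last term of $M_s$ in \eqref{eq:M} has the form $(s+f)^{-1}q\bigl(b^2/(s+f)^2\bigr)\,b^2P$, where $q$ is analytic near zero and $b^2P$ is quadratic in $\nabla f$. It is therefore smooth, it vanishes to second order at critical points of $f$, and $M_s/s\to I$ in $C^1_{\mathrm{loc}}$. Proposition~\ref{prop:jacobi} gives
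\begin{equation}\label{eq:divM}
\Div\bigl(M_s^{-1}\lift\chi_s\bigr)+\Div\lift g=0 .
\end{equation}
Evaluated at $x_1,\dots,x_n$, this is a linear system for $E_sg$. Its matrix, multiplied by $s$, tends to \eqref{eq:points}, so it is invertible for large $s$. Since $\nabla_x\omega_s$ is rational in $s$ where $b>0$, all coefficients of the system lie in the field
\[
\mathbb F=\R\bigl(s,\omega_s(x_1),\dots,\omega_s(x_n)\bigr)
\]
of meromorphic germs at $s=\infty$. Hence the coordinates of $E_sg$ lie in $\mathbb F$.

\textit{Monodromy.} Let $x$ satisfy $\nabla f(x)\neq0$ and $f(x)\neq f(x_i)$ for all $i$. We have
\[
\omega_s(x)=\frac1{2i}\log\frac{s+f(x)+ib(x)}{s+f(x)-ib(x)} .
\]
Continue analytically in $s$ along a loop that encloses $-f(x)-ib(x)$ and none of the other branch points. This fixes $\mathbb F$ and adds $\pi$ to $\omega_s(x)$. A polynomial over $\mathbb F$ with root $\omega_s(x)$ thus has infinitely many roots, so $\omega_s(x)$ is transcendental over $\mathbb F$.

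Introduce an independent variable $\tau$ and set, near $x$,
\[
M(s,\tau)=s(I-P)+H_f+\Bigl(\frac b\tau-f\Bigr)P,\qquad w(s,\tau)=M(s,\tau)^{-1}\lift\chi_s .
\]
By the chain rule, \eqref{eq:divM} says that
\begin{equation}\label{eq:free}
\Div w(s,\tau)+\rho\,\partial_\tau w^x(s,\tau)\cdot\nabla\omega_s+\Div\lift g=0\quad\text{at }x
\end{equation}
when $\tau=\omega_s(x)$; here $\Div$ is computed with $\tau$ fixed. The left side is a rational function of $\tau$ over $\mathbb F$. By transcendence, \eqref{eq:free} holds identically in $\tau$.

Fix $\tau>0$ so small that $N_\tau=b/\tau+\frac12P\nabla^2fP$ is invertible on the range of $P$ near $x$. By block inversion, $M(s,\tau)^{-1}\to N_\tau^{-1}P$ as $s\to\infty$, together with the derivatives in $x$ and $\tau$. Also $\chi_s/s\to-g$ in $C^\infty_{\mathrm{loc}}$, and $\nabla\omega_s\to0$. Dividing \eqref{eq:free} by $s$ and passing to the limit gives $\dv(\rho N_\tau^{-1}P\nabla g)=0$ at $x$. Now divide by $\tau$ and let $\tau\to0$. The permitted points $x$ are dense in $\{\nabla f\neq0\}$, so for all $f,g\in V_\theta$,
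\begin{equation}\label{eq:harmonic}
\dv\Bigl(\rho\,\frac{P\nabla g}{|\nabla f|}\Bigr)=0\quad\text{on }\{\nabla f\neq0\}.
\end{equation}

\textit{Integration.} To control the denominator, we rotate the pair. Put $f_\beta=f\cos\beta+g\sin\beta$ and $g_\beta=\partial_\beta f_\beta$, and let $P_\beta$ be the projection associated with $f_\beta$. Define
\[
h_\beta=\frac{|P_\beta\nabla g_\beta|}{|\nabla f_\beta|}=\frac{|\nabla f\wedge\nabla g|}{|\nabla f_\beta|^2},
\]
with $h_\beta=0$ where $\nabla f_\beta=0$. Where $\nabla f\wedge\nabla g\neq0$, this is the speed at which $\nabla f_\beta/|\nabla f_\beta|$ runs once around a unit circle. Hence $\int_0^{2\pi}h_\beta(x)\,d\beta\leq2\pi$ for every $x$. By Fubini's theorem we can fix $\beta$ such that $h_\beta$ is tame.

Let $c$ be a cutoff as in \eqref{eq:cutoff}. By Sard's theorem, the critical values of $f_\beta$ on $\operatorname{supp}c$ form a compact null set $C_0$. Choose smooth functions $\xi_j$ with values in $[0,1]$ that vanish near $C_0$ and tend to $1$ off $C_0$. Test \eqref{eq:harmonic} for the pair $(f_\beta,g_\beta)$ against $c\,g_\beta\,\xi_j(f_\beta)$. The term with $\xi_j'$ vanishes, because $P_\beta\nabla f_\beta=0$. The set $\{\nabla f_\beta\neq0,\ f_\beta\in C_0\}$ is null, so letting $j\to\infty$ gives
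\[
\int_{\{\nabla f_\beta\neq0\}}c\,\frac{|P_\beta\nabla g_\beta|^2}{|\nabla f_\beta|}\,\rho\,dx\leq\|g_\beta\|_\infty\int h_\beta\,\rho|\nabla c|\,dx .
\]
By \eqref{eq:cutoff}, $P_\beta\nabla g_\beta=0$ wherever $\nabla f_\beta\neq0$. Therefore $\nabla f\wedge\nabla g=\nabla f_\beta\wedge\nabla g_\beta=0$. \qed

\subsection{Proof of Proposition~\ref{prop:finite}}\label{pf:finite}
We keep the notation of Section~\ref{pf:jacobi}. For a field $Y$ on $\Omega_{\gamma(t)}$, let $\mathcal T_tY$ be the field on $\Omega_\theta$ obtained by cone parallel transport backwards along the particle paths over $\gamma$. If $(x_t,r_t)$ is the path starting at $(x,1)$, then
\begin{equation}\label{eq:unitary}
|\mathcal T_tY(x)|=r_t|Y(x_t)| .
\end{equation}
So $\mathcal T_t$ is unitary from $L^2(\mu_{\gamma(t)})$ to $L^2(\mu_\theta)$.

\textit{Removing the angle.} The particle paths over $\gamma^\epsilon$ that end at $z'$ define a cone Jacobi field. It equals $U$ at time $0$, and it vanishes at time $t$ with derivative $\lift J'(t)$. By Proposition~\ref{prop:collinear} at $\gamma(t)$, this derivative and the velocity of the path are tangent to the cone over one line. That surface is flat and totally geodesic, so the Jacobi field is an affine function of time multiplied by a parallel field. Therefore
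\begin{equation}\label{eq:flatjacobi}
\lift g+\kappa_sg=U=-t\,\mathcal T_t\lift J'(t),
\end{equation}
and $PU=0$ where $b>0$. Equation \eqref{eq:jacobi} now reads
\begin{equation}\label{eq:pencil}
(s+H_f)\kappa_sg+B_fg+\lift(E_sg)=0 .
\end{equation}

\textit{Parts (1) and (2).} By \eqref{eq:flatjacobi}, the field $\kappa_sg$ is bounded. Using \eqref{eq:pencil} for one value of $s$, we see that $B_fg$ is bounded, locally uniformly in the parameters. Equation \eqref{eq:pencil} also gives $s\kappa_sg\to-B_fg$ uniformly, so $B_fg$ is vertical and lies in $\mathcal V$. By \eqref{eq:B}, the field $B_fg-H_f\lift g$ is bounded and of the form $\lift\chi$. By Lemma~\ref{lem:ibp}(1), both this field and $\lift V_\theta$ are orthogonal to $\mathcal V$.

Projecting \eqref{eq:pencil} onto $\mathcal V$ gives $\kappa_s=-(s+S_f)^{-1}B_f$. Pairing it with $\lift V_\theta$ gives $E_s=-B_f^*\kappa_s$. These are the last two identities of \eqref{eq:resolvent}. Substituting them in \eqref{eq:pencil} gives the first identity for $y=\kappa_sg$.

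The expression
\begin{equation}\label{eq:kappa}
\kappa_sg=-t(1+tH_f)^{-1}\bigl(B_fg+\lift(E_sg)\bigr)
\end{equation}
is smooth in $(\theta,f,g,x,t)$ up to $t=0$. Its Taylor coefficients and remainders in $t$ are bounded in $x$, locally uniformly in the parameters. Comparing with the resolvent series, we see that the coefficient of $t^{j+1}$ is $(-1)^{j+1}S_f^jB_fg$. So these fields are smooth, bounded and vertical. On $\Omega\setminus\overline O$ the form $\alpha$ is locally independent of $x$, so \eqref{eq:B} and \eqref{eq:kappa} show that $(\kappa_sg)^x=0$ there. Verticality then gives $\kappa_sg=0$ there. This proves (1).

Next impose $\Div\kappa_sg=0$ on \eqref{eq:kappa} at the points $x_1,\dots,x_n$ of \eqref{eq:points}. As before, this determines $E_sg$ for large $s$, and now the coefficients are rational in $s$. Hence $E_s$ is rational. For an orthonormal basis $(g_i)$ of $V_\theta$, let $\pi_f$ be the sum of the spectral measures of $S_f$ at the vectors $B_fg_i$. Then
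\[
\tr E_s=\int\frac{d\pi_f(\sigma)}{s+\sigma}.
\]
By Stieltjes inversion, $\pi_f$ has finite support. So each $B_fg_i$ is a finite sum of eigenvectors of $S_f$, and $\dim W_f<\infty$. It also follows that
\begin{equation}\label{eq:span}
W_f=\spn\{\kappa_sg:\ s>s_0,\ g\in V_\theta\}\quad\text{for every large }s_0 .
\end{equation}
The first identity of \eqref{eq:resolvent} therefore holds on all of $W_f$. This proves (2).

\textit{Part (3).} On $O$ the gradients of the elements of $V_\theta$ span a line $\R e$, with $e$ a locally smooth unit vector. Let $\ell(\theta,x)=x+\R e$. A particle path over a geodesic with $\nabla f(x)\neq0$ moves along a straight line in the direction of the current gradient, so $\ell$ is constant along it. Thus $\widehat v\ell=0$ at $(\theta,x)$ for all $v$ outside a hyperplane, and by linearity for all $v$. So $\ell$ is constant along every particle path that stays in $O$.

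Fix $(\theta,x)\in O$. For small $t$ and $\epsilon$, the paths from $\Psi^\epsilon(z')$ to $z'$ stay in $O$. The value of $\ell$ at their starting points is therefore independent of $\epsilon$. Differentiating, and using $\widehat g\ell=0$, gives $(\kappa_sg)^x\cdot\nabla_x\ell=0$. Taking Taylor coefficients, we obtain $y^x\cdot\nabla_x\ell=0$ for every $y=S_f^jB_fg$. This means that $y^x$ is parallel to $e$ and that $(y^x\cdot\nabla)e=0$. Any three such fields, possibly with different $f$, therefore satisfy
\[
y_1^x\wedge y_2^x=0,\qquad y_1^x\wedge(y_2^x\cdot\nabla)y_3^x=0
\]
on $O$. These identities hold on $\Omega\setminus\overline O$ by (1), and hence on $\Omega$ by continuity. They imply that $Z\wedge(Z\cdot\nabla)Z=0$ for all $Z\in\mathcal Z$. Lemma~\ref{lem:ibp}(2) completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:conserved}}\label{pf:conserved}
\textit{Part (1).} Put $\mathcal U_t=\lift V_{\gamma(t)}\oplus W_{\dot\gamma(t)}$. For small $t>0$ the map $g\mapsto J'(t)$ is a bijection from $V_\theta$ to $V_{\gamma(t)}$. Apply \eqref{eq:flatjacobi} and \eqref{eq:span} to $f=\dot\gamma(0)$ and to $-f$, and note that $W_{-f}=W_f$. We get
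\[
\mathcal U_0=\sum_{|t|<\delta}\mathcal T_t\lift V_{\gamma(t)}\qquad\text{for every }0<\delta\leq\delta_0 ,
\]
where $\delta_0$ can be chosen uniformly along a compact arc of $\gamma$. The same formula based at a time $t_1$ with $|t_1|<\delta_0/2$ gives
\[
\mathcal T_{t_1}\mathcal U_{t_1}=\sum_{|t-t_1|<\delta_0/2}\mathcal T_t\lift V_{\gamma(t)}\subset\mathcal U_0 .
\]
Exchanging the two times gives equality. Thus $\mathcal T_{t_1}$ maps orthonormal bases of $\mathcal U_{t_1}$ to orthonormal bases of $\mathcal U_0$, and \eqref{eq:unitary} proves the claim.

\textit{Part (2).} By Proposition~\ref{prop:finite}(3), for each $g\in V_\theta$ there is at most one $Z\in\mathcal Z$ with $\dv Z=2\rho g$. Denote it by $m(g)$ when it exists, and extend $m$ from this subspace to a linear map $V_\theta\to\mathcal Z$. The map $m$ does not depend on $f$.

Given $f\in V_\theta$, take an orthonormal basis $(k_a)$ of $W_f$ with $S_fk_a=\sigma_ak_a$, and put $j_a=\rho k_a^x$. Verticality says that $\dv j_a=2\rho k_a^r$. The radial component of the first identity in \eqref{eq:resolvent} is
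\[
fk_a^r+\tfrac12\nabla f\cdot k_a^x=\sigma_ak_a^r+B_f^*k_a ,
\]
or equivalently $\dv((f-\sigma_a)j_a)=2\rho B_f^*k_a$. Since $(f-\sigma_a)j_a\in\mathcal Z$, we conclude that
\[
(f-\sigma_a)j_a=m(B_f^*k_a)=\sum_i\langle k_a,B_fg_i\rangle_\mu\,m(g_i).
\]
Consider the kernel $K_f(x,x')=\sum_aj_a(x)\otimes j_a(x')$. Since $B_fg_i\in W_f$, the last display yields the Christoffel--Darboux identity
\begin{equation}\label{eq:CD}
\bigl(f(x)-f(x')\bigr)K_f(x,x')=\sum_i\Bigl[m(g_i)(x)\otimes\bigl(\rho(B_fg_i)^x\bigr)(x')-\bigl(\rho(B_fg_i)^x\bigr)(x)\otimes m(g_i)(x')\Bigr].
\end{equation}
Fix $x,x'$. The right side of \eqref{eq:CD} is linear in $f\in V_\theta$, and the left side shows that it vanishes whenever $f(x)=f(x')$. It is therefore $f(x)-f(x')$ times a matrix independent of $f$. So $K_f(x,x')=K_{\tilde f}(x,x')$ whenever both $f$ and $\tilde f$ separate $x$ from $x'$.

If $\nabla f(x)\neq0$ and $\nabla\tilde f(x)\neq0$, such pairs are dense near $(x,x)$. The two smooth kernels then agree near $(x,x)$. The claim follows from
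\[
\rho(x)^2\sum_a|k_a(x)|^2=\Bigl(\tr K_f+\tfrac14\dv_x\dv_{x'}K_f\Bigr)(x,x). \qed
\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
\textit{Vanishing of $B$.} Let $\Theta_0$ be any nonempty coordinate domain in $\Theta$. By Proposition~\ref{prop:finite}, the function $(\theta,f)\mapsto\dim W_f$ is finite and lower semicontinuous on $T\Theta_0$. By Baire's theorem it is bounded on a nonempty open set, and it is constant near a point where it attains its maximum on that set. So there is a nonempty open product set $\mathcal A=\Theta_1\times\mathcal A_1\subset T\Theta_0$ on which $W_f$ has a basis that is smooth in $(\theta,f,x)$ and uniformly bounded.

The mass $\mu_\theta(\R^d)=\HK(\mu_\theta,0)^2$ is continuous. By Scheff\'e's lemma, $\theta\mapsto\rho_\theta$ is continuous in $L^1$. Hence the Gram matrix of this basis is continuous on $\mathcal A$, and $\nu_f(x)$ and $\nabla\nu_f(x)$ are continuous in $(\theta,f,x)$.

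For $(\theta,x)\in O$, Proposition~\ref{prop:conserved}(2) and continuity show that $\nu_f(x)$ is independent of $f\in\mathcal A_1$. The same holds on $\Omega\setminus\overline O$ by Proposition~\ref{prop:finite}(1), and hence everywhere over $\Theta_1$. Call the common value $\nu(\theta,x)$.

After shrinking $\Theta_1$, choose a frame $v_1,\dots,v_n$ with values in $\mathcal A$ such that the integral curves of each $v_i$ are geodesics. For instance, choose a basis in $\mathcal A_1$ and extend each vector by shooting geodesics from a transverse hypersurface. By Proposition~\ref{prop:conserved}(1), the continuous function $r^2\nu$ is invariant under the local flows of the $\widehat v_i$. Thus $\widehat v(r^2\nu)=0$ in distributions for every smooth vector field $v$ on $\Theta_1$. By \eqref{eq:bracket}, every $Y=B_fg$ also annihilates $r^2\nu$. Since $\nu$ and $\nabla\nu$ are continuous, we have $2Y^r\nu+Y^x\cdot\nabla\nu=0$ pointwise. As $Y$ is vertical,
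\[
\dv(\nu\rho Y^x)=\rho\,Y^x\cdot\nabla\nu+2\nu\rho Y^r=0 .
\]
For fixed $\theta$ the function $\nu$ is smooth and bounded, so $\nu\rho Y^x\in\mathcal Z$. Proposition~\ref{prop:finite}(3) gives $\nu Y^x=0$. On $O$ we have $\nu>0$, and on $\Omega\setminus\overline O$ we have $Y=0$. Hence $Y^x=0$ over $\Theta_1$, and verticality gives $Y^r=0$. Since $\Theta_0$ was arbitrary, $B$ vanishes over a dense subset of $\Theta$, and by continuity $B\equiv0$. Together with the interpretation of \eqref{eq:B}, this proves (3).

\textit{Part (1).} By \eqref{eq:resolvent} we have $E_s=0$. Then \eqref{eq:curv} gives $R^G(g,f)f=0$ for all $f,g$, so $G$ is flat. By \eqref{eq:B}, the field $H_f\lift g$ has the form $\lift\chi$. Direct computation gives
\begin{equation}\label{eq:product}
H_f\lift g=\lift\bigl(fg+\tfrac14\nabla f\cdot\nabla g\bigr)+\tfrac18\bigl(0,\ \nabla^2f\,\nabla g-\nabla^2g\,\nabla f\bigr).
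\end{equation}
A field of the form $\lift\chi$ is determined by its radial component, so $\nabla^2f\,\nabla g=\nabla^2g\,\nabla f$. Near a point where $\nabla f\neq0$, Proposition~\ref{prop:collinear} lets us write $g=F(f)$ with $F$ smooth. The last identity becomes $F''(f)|\nabla f|^2\nabla f=0$. So $F$ is affine, and $V_\theta$ is sectorial.

\textit{Part (2).} Particle paths over geodesics are cone geodesics, so $\mu_{\exp_\theta f}=\Exp_\mu(f)$ for small $f$. Flatness gives $\HK(\Exp_\mu(f),\Exp_\mu(g))=\|f-g\|_\mu$. For each $x$, the vectors $\lift f(x)$ and $\lift g(x)$ are tangent to the flat cone over one line, and they are uniformly small. Their exponentials are therefore at distance at most $|\lift(f-g)(x)|$. Coupling $\lambda_f$ and $\lambda_g$ through $x$ gives
\begin{equation}\label{eq:upper}
\HK\bigl(\Exp_\mu(f),\Exp_\mu(g)\bigr)\leq W_\cone(\lambda_f,\lambda_g)\leq\|f-g\|_\mu ,
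\end{equation}
and \eqref{eq:isometry} follows. \qed

\subsection{Proof of Theorem~\ref{thm:converse}}\label{pf:converse}
The quantities $T_f(x)-x$ and $R_f(x)$ are smooth functions of $(f(x),\nabla f(x))$ near zero. For $f$ in a small ball of $V$, the map $T_f-\operatorname{id}$ is $\frac12$-Lipschitz and $\frac12\leq R_f\leq2$. So $T_f$ is a diffeomorphism, and $\Exp_\mu(f)$ has finite mass and a positive density that is smooth in $(f,x)$. Sectoriality implies that $\nabla f\wedge\nabla g=0$ and $\nabla^2f\,\nabla g=\nabla^2g\,\nabla f$ for all $f,g\in V$. In particular \eqref{eq:upper} holds, and it remains to prove the matching lower bound.

Let $f,g$ lie in the ball, and put $h=g-f$ and $f_t=f+th$ for $0\leq t\leq1$. For $z=(x,r)$ with $r>0$ let $z_t=\exp_z(\lift f_t)$. This point lies in the flat cone over a line that does not depend on $t$. So $\dot z_t$ is the parallel transport of $\lift h(z)$ along the geodesic $\sigma(\tau)=\exp_z(\tau\lift f_t)$. The map $z\mapsto z_t$ is a diffeomorphism, so we may define $F_t$ by
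\[
F_t(z_t)=r^2\bigl(h+f_th+\tfrac14\nabla f_t\cdot\nabla h\bigr)(x).
\]
The function $F_t$ is homogeneous of degree two and bounded on $\{r=1\}$.

For $\xi\in T_z\cone$, the vector $dz_t(\xi)$ is the value at $\tau=1$ of the Jacobi field $Y$ along $\sigma$ with $Y(0)=\xi$ and $Y'(0)=H_{f_t}\xi$. Let $N$ be the parallel field along $\sigma$ with $N(0)=\lift h$. It is tangent to a flat totally geodesic surface containing $\sigma$, so
\[
\langle Y,N\rangle''=-\langle R^\cone(N,\dot\sigma)\dot\sigma,Y\rangle=0 .
\]
The last term of \eqref{eq:product} vanishes on $V$. Hence
\[
\langle\dot z_t,dz_t(\xi)\rangle=\langle\lift h,\xi+H_{f_t}\xi\rangle
=\bigl\langle\lift\bigl(h+f_th+\tfrac14\nabla f_t\cdot\nabla h\bigr),\xi\bigr\rangle=\tfrac12\,dF_t\bigl(dz_t(\xi)\bigr).
\]
So $\grad F_t(z_t)=2\dot z_t$. The definition of $F_t$ also gives $\frac d{dt}F_t(z_t)=r^2|\lift h(x)|^2=|\dot z_t|^2$. Together these yield $\partial_tF_t+\frac14|\grad F_t|^2=0$.

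Along any smooth curve $w_t$ that avoids the apex, it follows that $\frac d{dt}F_t(w_t)\leq|\dot w_t|^2$. Minimizing over such curves gives $F_1(z')-F_0(z)\leq d_\cone(z,z')^2$, and this extends to the apex by continuity. By \eqref{eq:dual},
\[
\HK\bigl(\Exp_\mu(f),\Exp_\mu(g)\bigr)^2\geq\int F_1\,d\lambda_g-\int F_0\,d\lambda_f=\int|\lift h|^2\,d\mu=\|f-g\|_\mu^2 . \qed
\]

\end{document}
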